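\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmrk}[thrm]{Remark}
\newtheorem{xmpl}[thrm]{Example}
\newcommand{\co}{\operatorname{co}}
\newcommand{\sd}{\overline\partial}

\begin{document}

\title[Superdifferential descent for a differential inclusion]{A short justification of the superdifferential descent method for a nonsmooth differential inclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper concerns a boundary value problem for a differential inclusion whose support functions are sums of finite maxima of continuously differentiable functions. A.~V.~Fominyh reduced it to minimizing a functional, and gave theorems on the superdifferentiability of this functional and on the convergence of steepest descent. Both theorems are derived here from one identity: the integrand is the minimum of finitely many continuously differentiable functions. Superdifferentiability is obtained at every bounded measurable point. Of the four original convergence assumptions only the Lipschitz condition is kept, and under it the stationarity measures of the iterates are square-summable. This condition is shown to force the functions generating the inclusion to be affine. For general continuously differentiable data, the stationarity measure tends to zero provided that the iterates are uniformly bounded.
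\end{abstract}

\maketitle

\section{Introduction}

The motion of a discontinuous system in a sliding mode can be described by a differential inclusion whose support function is nonsmooth in the phase coordinates. In paper \cite{F} Fominyh looks for a trajectory of such an inclusion that meets given boundary conditions and stays on a given surface. He replaces this problem by the minimization of a nonnegative functional $I$. The main results of \cite{F} are that $I$ is superdifferentiable (Theorem 6.1 there) and that the steepest descent method converges in terms of a stationarity measure (the second theorem of Section 8 there). We give short proofs of both. All comparisons are with the arXiv version of \cite{F}.

In \cite{F} the integrand is treated as a maximum of nonsmooth functions and is differentiated by a perturbation theorem from book \cite{BS}. The passage to the integral uses semicontinuity and measurability of set-valued mappings, a nonsmooth mean value theorem and results of papers \cite{F1}, \cite{F2}. The descent direction comes from Filippov's lemma. Convergence is argued by contradiction, with a family of functionals glued over partitions of the time interval. The later paper \cite{F3} keeps this way of differentiating the integrand, and the partition hypothesis, for a wider class of inclusions. General results on nonsmooth integral functionals may be found in \cite{D}.

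We write the integrand as a finite minimum of smooth functions instead (Lemma \ref{lm:min}). A measurable selection is then obtained by taking the first suitable index in a finite list, and convergence follows by summing one inequality. Several hypotheses also become unnecessary. Theorem \ref{th:sd} on superdifferentiability needs no partition of the time interval. Theorem \ref{th:conv} on convergence keeps the Lipschitz assumption of \cite{F}, but needs no partitions, no bounded level set and no bound on the steps. That assumption holds only for inclusions generated by affine functions (Lemma \ref{lm:L}), so we add Theorem \ref{th:nonlin} for nonlinear data and uniformly bounded iterates.

The functional, the superdifferential formula and the algorithm are due to Fominyh, and the tools applied after Lemma \ref{lm:min} are classical. For the derivative of a finite minimum see book \cite{DM}. The quadratic upper estimate for minima of smooth functions is known from the theory of upper-$C^2$ functions \cite[Chapter 10]{RW}. Paper \cite{ACPT} (see Proposition 3.2 there) bases finite-dimensional descent methods on it, and the summation argument is the usual one for the gradient method. Testing on functions of small support, as in Lemma \ref{lm:L}, is standard for superposition operators (see \cite{AZ}, and \cite{B} for a related result). No result of these works is assumed in the proofs.

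\section{Basic definitions and notations}

We write $|\cdot|$ for the Euclidean norm, $\mathbf e_i$ for the standard basis vectors of $R^n$, and $\tau_+=\max\{\tau,0\}$. The function $\frac12\tau_+^2$ is nondecreasing and has the Lipschitz derivative $\tau_+$. The support function of a set $F\subset R$ is $c(F,\psi)=\sup_{f\in F}f\psi$.

Let $X$ be the space of essentially bounded measurable functions $y=[x,z]:[0,T]\to R^n\times R^n$, with the scalar product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ of $L^2=L^2_{2n}[0,T]$. The space $X_0\subset X$ used in \cite{F} consists of the pairs with $x$ continuous and $z$ bounded and piecewise continuous. Such a $z$ is taken right-continuous on $[0,T)$ and left-continuous at $T$. Both spaces are dense in $L^2$, so their duals are identified with $L^2$.

A functional $\Phi$ is called superdifferentiable at $y\in X$ if there is a convex weakly compact set $\sd\Phi(y)\subset L^2$, its superdifferential, such that
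$$
\frac{\partial\Phi(y)}{\partial g}:=\lim_{\alpha\downarrow0}\frac{\Phi(y+\alpha g)-\Phi(y)}{\alpha}=\min_{w\in\sd\Phi(y)}\langle w,g\rangle\qquad\forall g\in X.
$$
Such a set is also weakly$^*$ compact in $X_0^*$, so this implies superdifferentiability in the sense of \cite{F}. The definition for functions on $R^{2n}$ is analogous.

If a function or functional $\Phi$ has an $L$-Lipschitz gradient, then integration along a segment gives
\begin{equation}\label{taylor}
\Phi(y+g)\le\Phi(y)+\langle\nabla\Phi(y),g\rangle+\tfrac L2\|g\|^2 .
\end{equation}

\section{Statement of the problem}

The problem of \cite{F} is to find a trajectory $x$ with $[x,\dot x]\in X_0$ such that
\begin{equation}\label{problem}
\begin{gathered}
\dot x_i(t)\in F_i(x(t)),\quad i=\overline{1,n},\qquad s(x(t))=0,\qquad t\in[0,T],\\
x(0)=x_0,\qquad x_j(T)=x_{Tj},\quad j\in J\subset\{1,\dots,n\}.
\end{gathered}
\end{equation}
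Here the $F_i(x)\subset R$ are compact intervals with
\begin{equation}\label{support}
c(F_i(x),\psi)=\psi A_ix+\sum_{j=1}^r\overline a_{ij}\max_{1\le p\le\kappa_j}\psi f_{ijp}(x),
\end{equation}
the $A_i$ are constant rows, $\overline a_{ij}\ge0$, and the functions $f_{ijp}:R^n\to R$ and $s:R^n\to R^m$ are continuously differentiable. These assumptions hold throughout the paper.

\section{Reduction to a variational problem}

The distance from $z_i$ to $F_i(x)$ is
$$
h_i(x,z)=\max_{\psi=\pm1}\big(\psi z_i-c(F_i(x),\psi)\big)_+ .
$$
Put $h^2=\sum_{i=1}^nh_i^2$ and $\sigma=\frac12|s|^2$. The functional of \cite{F} is
$$
I(y)=\varphi(y)+\int_0^T\sigma(x(t))\,dt+Q(y),\qquad \varphi(y)=\frac12\int_0^Th^2(y(t))\,dt,
$$
where
$$
\begin{gathered}
Q(y)=\frac12\int_0^T|\rho(t)|^2dt+\frac12\sum_{j\in J}\beta_j^2,\\
\rho(t)=x(t)-x_0-\int_0^tz(\tau)\,d\tau,\qquad \beta_j=x_{0j}+\int_0^Tz_j(t)\,dt-x_{Tj}.
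\end{gathered}
$$
It is nonnegative, and it vanishes at $[x,z]\in X_0$ exactly when $z=\dot x$ and $x$ solves (\ref{problem}). The quadratic functional $Q$ has the gradient
\begin{equation}\label{gradQ}
\nabla Q(y)(t)=\Big[\rho(t),\ \sum_{j\in J}\beta_j\mathbf e_j-\int_t^T\rho(\tau)\,d\tau\Big].
\end{equation}
This is a continuous affine mapping of $X$ into itself. Let $L_0>0$ be a Lipschitz constant for it.

Now we rewrite the integrand. Let $V_i$ be the finite set of functions
$$
v_i(x)=A_ix+\sum_{j=1}^r\overline a_{ij}f_{ijp_j}(x),\qquad 1\le p_j\le\kappa_j,
$$
and let $V=V_1\times\dots\times V_n$. For $q=(u,v)\in V\times V$ define the continuously differentiable function
$$
H_q(x,z)=\frac12\sum_{i=1}^n\Big(\big(u_i(x)-z_i\big)_+^2+\big(z_i-v_i(x)\big)_+^2\Big).
$$

\begin{lmm}\label{lm:min}
One has $\frac12h^2=\min_{q\in V\times V}H_q$ on $R^{2n}$.
\end{lmm}

\begin{proof}
As $\overline a_{ij}\ge0$, formula (\ref{support}) reads $c(F_i(x),\psi)=\max_{v_i\in V_i}\psi v_i(x)$. So $F_i(x)=[a,b]$, where $a$ and $b$ are the least and the greatest of the numbers $v_i(x)$, and $h_i=\max\{0,a-z_i,z_i-b\}$. At most one of the last two differences is positive, hence
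\begin{equation}\label{key}
h_i^2=(a-z_i)_+^2+(z_i-b)_+^2=\min_{u_i\in V_i}\big(u_i(x)-z_i\big)_+^2+\min_{v_i\in V_i}\big(z_i-v_i(x)\big)_+^2 .
\end{equation}
Sum over $i$ and note that the $2n$ minimizations are independent.
\end{proof}

\section{Minimum conditions of the functional $I$}

Fix an ordering of the finite set $V\times V$. For $\xi\in R^{2n}$ let $R(\xi)$ be the set of active indices, that is, those $q$ with $H_q(\xi)=\frac12h^2(\xi)$. By continuity, only these indices can give the minimum near $\xi$. So for small $\alpha>0$ the difference quotient of $\frac12h^2$ in a direction $d$ is the least of the difference quotients of the active $H_q$. Letting $\alpha\downarrow0$, we get
\begin{equation}\label{point}
\frac{\partial(\frac12h^2)(\xi)}{\partial d}=\min_{q\in R(\xi)}\langle\nabla H_q(\xi),d\rangle,\qquad
\sd(\tfrac12h^2)(\xi)=\co\{\nabla H_q(\xi)\mid q\in R(\xi)\}.
\end{equation}

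\begin{thrm}\label{th:sd}
The functional $\varphi$ is superdifferentiable at every $y\in X$, and
\begin{equation}\label{sdphi}
\sd\varphi(y)=\big\{w\in X\ \big|\ w(t)\in\sd(\tfrac12h^2)(y(t))\ \text{for a.e. }t\in[0,T]\big\}.
\end{equation}
\end{thrm}

\begin{proof}
Denote the right-hand side of (\ref{sdphi}) by $W$. By (\ref{point}), the sets $\sd(\frac12h^2)(y(t))$ are convex and closed, and for a.e.\ $t$ they lie in one ball. Thus $W$ is convex and bounded. It is closed in $L^2$, since an $L^2$-convergent sequence has an a.e.\ convergent subsequence. Hence $W$ is weakly compact.

Let $g\in X$. By Lemma \ref{lm:min} the function $h^2$ is Lipschitz on bounded sets, so the dominated convergence theorem and (\ref{point}) give
$$
\frac{\partial\varphi(y)}{\partial g}=\int_0^T\min_{q\in R(y(t))}\langle\nabla H_q(y(t)),g(t)\rangle\,dt\le\langle w,g\rangle\qquad\forall w\in W.
$$
Let $q(t)$ be the first index at which the minimum under the integral is attained. It is determined by finitely many comparisons of measurable functions, so it is measurable. The function $w(t)=\nabla H_{q(t)}(y(t))$ belongs to $W$ and gives equality.
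\end{proof}

\begin{rmrk}
An index is active exactly when all its components attain their minima in (\ref{key}), and a vanishing term of $H_q$ has zero gradient. Therefore (\ref{point}) can be written as
$$
\sd(\tfrac12h^2)(x,z)=\sum_{i=1}^nh_i\psi_i^*\co\big\{[-\nabla v_i(x),\mathbf e_i]\ \big|\ v_i\in V_i,\ \psi_i^*v_i(x)=c(F_i(x),\psi_i^*)\big\},
$$
where $\psi_i^*=1$ if $z_i$ lies to the right of $F_i(x)$, and $\psi_i^*=-1$ otherwise. This is the set of \cite[(25)--(27)]{F}. (The minus sign present in (27) there is omitted in (26).)
\end{rmrk}

Put $S_q(x,z)=H_q(x,z)+\sigma(x)$ and $S=\min_qS_q$. This minimum has the same active indices, and
$$
I(y)=\int_0^TS(y(t))\,dt+Q(y).
$$
The proof of Theorem \ref{th:sd} applies equally to the $S_q$. Adding $\nabla Q$, we see that $I$ is superdifferentiable on $X$, and that $\sd I(y)$ consists of all $w\in X$ such that
\begin{equation}\label{sdI}
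w(t)\in P(y,t):=\co\big\{\nabla S_q(y(t))+\nabla Q(y)(t)\ \big|\ q\in R(y(t))\big\}\quad\text{for a.e. }t.
\end{equation}
Let $\overline w(t)$ be the first longest vector among those listed in (\ref{sdI}). As above, $\overline w$ is measurable, so $\overline w\in\sd I(y)$. By convexity of the norm, no point of $P(y,t)$ is longer than $\overline w(t)$.

\begin{thrm}
If $y^*$ minimizes $I$ on $X_0$, then $P(y^*,t)=\{0\}$ for a.e.\ $t$. If problem (\ref{problem}) is solvable, as assumed in \cite{F}, then this holds for every $t$, and the minimizers are exactly the zeros of $I$.
\end{thrm}

\begin{proof}
For all $g\in X_0$ we have $\langle\overline w,g\rangle\ge\partial I(y^*)/\partial g\ge0$. Hence $\overline w=0$, which is the first claim. If (\ref{problem}) is solvable, then $\min I=0$. So at a minimizer all $\beta_j$ vanish, and $h^2(y^*(t))$, $s(x^*(t))$, $\rho(t)$ vanish for every $t$ by one-sided continuity. Then all the vectors in (\ref{sdI}) are zero.
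\end{proof}

\section{Constructing the superdifferential descent direction}

The function $\overline w$ just constructed has the greatest norm in $\sd I(y)$. From now on $\overline w$ may be any element with this property. For $\|g\|=1$ the Cauchy--Schwarz inequality gives $\partial I(y)/\partial g\ge-\|\overline w\|$. If $\overline w\ne0$, then equality holds for $G=-\overline w/\|\overline w\|$, since $\langle\overline w,G\rangle=-\|\overline w\|$. So $G$ is a steepest descent direction, and the stationarity measure of \cite{F} is
\begin{equation}\label{Psi}
\Psi(y):=\min_{\|g\|=1}\frac{\partial I(y)}{\partial g}=-\|\overline w\|.
\end{equation}
This formula is also true when $\overline w=0$. By density, the infimum over unit directions from $X_0$ has the same value. The direction $G$ lies in $X$ but need not lie in $X_0$, which is why we work in $X$.

\section{On the method for finding stationary points of the functional $I$}

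The method of \cite{F} starts from an arbitrary point $y_1$, which we allow to lie in $X$. At the point $y_k$ it computes $\overline w_k$ and $G_k$ as above, and takes for $y_{k+1}$ a minimizer of $I$ on the ray $y_k+\alpha G_k$, $\alpha\ge0$. If $\overline w_k=0$ the method stops, and we put $y_{k+1}=y_k$. The only property of this sequence that we use is
\begin{equation}\label{step}
I(y_{k+1})\le I(y_k-\tau\overline w_k)\qquad\forall\tau\ge0.
\end{equation}

Replacing each maximum in (\ref{support}) by one of its entries turns $h_i$ into $|z_i-v_i(x)|$, and turns $I$ into one of the functionals
$$
I_v(y)=\int_0^TN_v(y(t))\,dt+Q(y),\qquad N_v(x,z)=\tfrac12|z-v(x)|^2+\sigma(x),\qquad v\in V.
$$
In \cite{F} it is assumed that the gradients of these functionals, and of all functionals glued from them over finite partitions of $[0,T]$, have a common Lipschitz constant on a sufficiently large ball about the origin. We need only the following part of that assumption.

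\medskip
\noindent\textbf{(L)} \emph{The gradients $\nabla I_v$, $v\in V$, are Lipschitz in the norm $\|\cdot\|$ on some ball of $X_0$ of positive radius centered at the origin.}

\begin{lmm}\label{lm:L}
Condition {\rm (L)} holds if and only if all $v\in V$ are affine and $\nabla\sigma$ is Lipschitz on $R^n$. In this case all the gradients $\nabla S_q$ are Lipschitz on $R^{2n}$.
\end{lmm}

\begin{proof}
We have $\nabla I_v(y)=\nabla N_v(y(\cdot))+\nabla Q(y)$, so sufficiency is clear. Conversely, (L) gives a constant $C$ with $\|\nabla N_v(y(\cdot))-\nabla N_v(\tilde y(\cdot))\|\le C\|y-\tilde y\|$ on the ball. Fix $\xi,\eta\in R^{2n}$. Take $y=\theta\xi$ and $\tilde y=\theta\eta$, where $\theta$ is continuous, $0\le\theta\le\mathbf 1_{[0,\delta)}$, and $\delta>0$ is so small that all such functions lie in the ball. Letting $\theta\to\mathbf 1_{[0,\delta)}$ pointwise and dividing by $\sqrt\delta$, we get
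$$
|\nabla N_v(\xi)-\nabla N_v(\eta)|\le C|\xi-\eta|.
$$
Now $\nabla_xN_v(x,z)=\nabla_xN_v(x,0)-v'(x)^{\top}z$. Taking $\xi=[x,z]$ and $\eta=[\tilde x,z]$, we see that the linear function $z\mapsto(v'(x)-v'(\tilde x))^{\top}z$ is bounded, hence zero. Thus $v$ is affine. Then $\sigma$ differs from $N_v$ by a quadratic polynomial, so $\nabla\sigma$ is Lipschitz. The last claim holds because $\tau_+$ is Lipschitz.
\end{proof}

\begin{thrm}\label{th:conv}
Let condition {\rm (L)} hold. Then there is a number $M>0$, depending only on the data of problem (\ref{problem}), such that every sequence built by the method satisfies
$$
\sum_{k=1}^\infty\Psi^2(y_k)\le2M\,I(y_1).
$$
In particular, $\Psi(y_k)\to0$ and $\min_{k\le K}|\Psi(y_k)|\le\sqrt{2MI(y_1)/K}$.
\end{thrm}

\begin{proof}
Let $L_1$ be a common Lipschitz constant of the $\nabla S_q$, and put $M=L_0+L_1$. For $q\in R(\xi)$ we have $S_q(\xi)=S(\xi)$, so by (\ref{taylor})
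\begin{equation}\label{major}
S(\xi+d)\le S_q(\xi+d)\le S(\xi)+\langle\nabla S_q(\xi),d\rangle+\tfrac{L_1}2|d|^2 .
\end{equation}
The resulting bound on $S(\xi+d)$ remains true when $\nabla S_q(\xi)$ is replaced by a convex combination of the active gradients. Put $\xi=y(t)$, $d=g(t)$, integrate, and add inequality (\ref{taylor}) for $Q$. By (\ref{sdI}) we obtain
$$
I(y+g)\le I(y)+\langle w,g\rangle+\tfrac M2\|g\|^2\qquad\forall y,g\in X,\quad\forall w\in\sd I(y).
$$
Take $y=y_k$, $w=\overline w_k$ and $g=-\overline w_k/M$. Then (\ref{step}) and (\ref{Psi}) give
$$
I(y_{k+1})\le I(y_k)-\frac{\Psi^2(y_k)}{2M}.
$$
Sum over $k$ and use $I\ge0$.
\end{proof}

The conclusion in \cite{F} is $\liminf_{k\to\infty}\Psi(y_k)\ge0$, so Theorem \ref{th:conv} contains the convergence theorem of that paper. Neither theorem asserts that the points $y_k$ themselves converge.

\begin{rmrk}
The positive parts in $H_q$ are essential. The argument in \cite{F} uses a functional glued from the $I_v$ that agrees with $I$ at the current point, and such a functional need not exist. For $n=1$, $F_1=\co\{-1,1\}$ and $z=0$ one has $h_1=0$, while $|z-v(x)|=1$ for both $v\in V$. An active function $H_q$, by contrast, always touches $\frac12h^2$ from above.
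\end{rmrk}

The same estimate also treats nonlinear data, which condition (L) excludes.

\begin{thrm}\label{th:nonlin}
Let a sequence built by the method be bounded in the $L^\infty$-norm. Then $\Psi(y_k)\to0$, whether or not {\rm (L)} holds.
\end{thrm}

\begin{proof}
By (\ref{gradQ}) and (\ref{sdI}), the $\overline w_k$ are also bounded in $L^\infty$. Fix $\varepsilon>0$. The $\nabla S_q$ are uniformly continuous on bounded sets. So for all sufficiently small $\tau>0$, uniformly in $k$ and a.e.\ $t$, inequality (\ref{major}) holds for $\xi=y_k(t)$, $d=-\tau\overline w_k(t)$ with its last term replaced by $\tau\varepsilon$. Fix such a $\tau$ for which also $\frac12L_0\tau\|\overline w_k\|^2\le\varepsilon$ for all $k$. Arguing as before, we get
$$
I(y_{k+1})\le I(y_k)-\tau\Psi^2(y_k)+\tau\varepsilon(T+1).
$$
The sequence $I(y_k)$ is nonincreasing and nonnegative, so $I(y_k)-I(y_{k+1})\to0$. Hence $\limsup_k\Psi^2(y_k)\le\varepsilon(T+1)$, and $\varepsilon$ is arbitrary.
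\end{proof}

\begin{rmrk}
With the integration and the term $Q$ omitted, this also proves the first theorem of \cite[Section 8]{F}. That theorem concerns steepest descent for a finite minimum of continuously differentiable functions on $R^n$. Its iterates are bounded because the initial level set is assumed bounded.
\end{rmrk}

\section{Examples}

\begin{xmpl}
The sliding mode inclusion
$$
\dot x_i\in A_ix+[-\overline a_i,\overline a_i]\big(|x_1|+\dots+|x_n|\big),\qquad i=\overline{1,n},
$$
has form (\ref{support}), and $V_i$ consists of the linear functions $A_ix+\overline a_i(\pm x_1\pm\dots\pm x_n)$. If $s$ is affine, then (L) holds by Lemma \ref{lm:L}. So Theorem \ref{th:conv} applies from every initial point, with no hypothesis left to check along the iterations. The same is true of both problems solved numerically in \cite[Section 9]{F}, since their data are linear.
\end{xmpl}

\begin{xmpl}
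For $\dot x\in\co\{0,\sin x\}$ condition (L) fails by Lemma \ref{lm:L}, although all derivatives of $\sin x$ are bounded. Thus neither the convergence theorem of \cite{F} nor Theorem \ref{th:conv} applies. Theorem \ref{th:sd} still holds, and Theorem \ref{th:nonlin} covers every run of the method that stays uniformly bounded.
\end{xmpl}

\end{document}
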